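# Expected maximum frontiers from noisy data: optimal confidence bounds and the critical trimming order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected maximum frontier of order $m$ is a standard robust substitute for a production frontier. We determine how precisely it can be inferred, at a given input level, from outputs observed with Gaussian noise. The source condition behind the existing polynomial rates is shown to be incompatible with such noise and a finite positive frontier. We study instead a confidence interval whose coverage requires only a known bound on the latent output. Its length is evaluated when the latent density is continuous, positive inside its support interval, and of power type at both ends, with tail exponent $\rho\ge1$ at the frontier. Put $\kappa_n=\log n/\log\log n$. For $2\le m=o(\kappa_n^{2\rho})$ the length is asymptotic to $\Lambda_m/\kappa_n^2$, where $\Lambda_m$ is explicit and bounded in $m$. Above the critical order $\kappa_n^{2\rho}$ the length follows a second explicit law, and it tends to zero if and only if $\log m=o(\kappa_n)$. No interval valid for all latent laws within the known bound improves on either formula. If the latent support starts at zero, both lengths are attained without knowing the noise variance.

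*Keywords:* Deconvolution, Gauss quadrature, Honest inference, Moment problem, Partial frontier, Stochastic frontier, Unknown variance.

*JEL:* C13, C14, D24

## 1. Introduction

### 1.1. Expected maximum frontiers

A stochastic frontier model (Aigner *et al.*, 1977) describes an i.i.d. sample of firms by
$$Z_j=Y_j+\varepsilon_j,\qquad Y_j=\varphi(X_j)-U_j,\qquad j=1,\dots,n.$$
Here $X_j\in\mathbb R_+^p$ collects the inputs, $Y_j\ge0$ is the latent output, $U_j\ge0$ is inefficiency and $\varepsilon_j$ is noise. Only $(X_j,Z_j)$ is observed.

Fix an input level $x$ with $q=\mathbb P(X\le x)>0$, and let $F$ be the distribution function of $Y$ given $X\le x$. The frontier point $\varphi(x)$ is the right endpoint of $F$. Since an endpoint is sensitive to outliers, Cazals *et al.* (2002) replace it by the expected best output among $m$ firms. We use the unconditional version of Daouia *et al.* (2021),
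$$\varphi_m(x)=\mathbb E\max_{j\le m}Y_j\mathbb 1(X_j\le x)=\Psi_m(q,F),\qquad \Psi_m(q,F):=\int_0^\infty\big\{1-[1-q+qF(y)]^m\big\}\,dy. \tag{1}$$
As the trimming order $m$ grows, $\varphi_m(x)$ increases to $\varphi(x)$. We therefore let $\Psi_\infty(q,F)$ be the right endpoint of $F$. The argument $x$ is omitted from now on.

### 1.2. Frontier inference under Gaussian noise

Daouia, Florens and Simar (2020) estimate $\varphi_m$ from noisy outputs by Tikhonov regularization. For a known noise law they obtain polynomial rates under a source condition, and they reach $\varphi$ by letting $m$ grow like a power of $n$. They leave the case of an unknown variance open. Proposition 1 below shows that their source condition cannot hold when the noise is Gaussian and $0<\varphi<\infty$. In this leading case, three questions thus remain. How precisely can $\varphi_m$ be learned? How large may $m$ be? What is lost when the variance is unknown?

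For the full endpoint, logarithmic rates are given by Goldenshluger and Tsybakov (2004) and Brunel *et al.* (2021), and for unknown variance by Kneip *et al.* (2015). Schwarz and Van Bellegem (2010) prove identification and consistency with unknown variance. Hall and Lahiri (2008) and Butucea and Comte (2009) treat quantiles and linear functionals of the latent law.

The closest technical precedents are Cai and Low (2011) and Wu and Yang (2020). They use the fact that a bounded signal in Gaussian noise reveals a number of moments of order
$$\kappa=\kappa_n=\frac{\log n}{\log\log n}.$$
With known variance, the Wasserstein rate of Wu and Yang gives an error $O_p(m/\kappa)$ for $\varphi_m$. Bounds on an expected maximum from a few moments go back to Gumbel (1954) and Hartley and David (1954); Ivanov (2021) uses four. Here we need the range of $\varphi_m$ when the number of known moments tends to infinity, jointly with $m$.

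We answer the three questions for confidence intervals that are valid for every latent law on a known interval $[0,\tau]$. Their length is evaluated at a true law with a regular density and tail exponent $\rho\ge1$, as specified in (H.1) and (H.2) below. The optimal length is $\Lambda_m\kappa^{-2}(1+o(1))$ for all $2\le m=o(\kappa^{2\rho})$, with an explicit constant that stays bounded in $m$. Precision deteriorates beyond $m\asymp\kappa^{2\rho}$, again according to an exact formula. If the latent support starts at zero, ignorance of the variance changes neither formula.

Section 2 defines the interval. Section 3 treats orders below the critical one, and Section 4 treats larger orders and the full frontier. Section 5 gives two examples and Section 6 concludes. The proofs are in the Appendix.

## 2. Deconvolution and confidence bounds

The model consists of all laws of $(X,Y,\varepsilon)$ with $q>0$ that satisfy, at the chosen $x$:

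**(C.1)** Given $X\le x$, the noise is independent of $Y$ and has law $\mathcal N_\sigma:=N(0,\sigma^2)$ for some $\sigma>0$.

**(C.2)** Given $X\le x$, we have $0\le Y\le\tau$, where $\tau$ is known.

These two conditions are in force throughout. We identify a law with its distribution function, and $\mathcal N_0$ is the point mass at zero. We write $\Phi$ for the standard normal distribution function and $\xi$ for a standard normal variable.

### 2.1. The source condition

Let $\varpi$ be a probability measure on $\mathbb R$. Define $K:L^2(0,\infty)\to L^2(\varpi)$ by
$$(Kh)(z)=\int_0^\infty h(y)\,\sigma^{-1}\Phi'\big((z-y)/\sigma\big)\,dy.$$
Daouia *et al.* (2020) assume that the survival function $q(1-F)$ of $Y\mathbb 1(X\le x)$ lies in the range of $(K^*K)^{\beta/2}$ for some $\beta>0$.

**Proposition 1.** *If $0<\varphi<\infty$, this condition fails for every $\beta>0$ and every $\varpi$.*

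Their Gaussian example is consistent with this, because its survival function has unbounded support.

### 2.2. Confidence bounds

A candidate is a triple $\theta'=(q',G,\sigma')$ with $q'\in(0,1]$ and $G$ a law on $[0,\tau]$. We require $\sigma'=\sigma$ if the variance is known, and allow any $\sigma'>0$ otherwise. The true triple is $\theta=(q,F,\sigma)$. Put
$$H_{\theta'}(z)=q'\,(G*\mathcal N_{\sigma'})(z),\qquad \widehat H_n(z)=\frac1n\sum_{j=1}^n\mathbb 1(X_j\le x,\ Z_j\le z),\qquad r_n=\sqrt{\frac{\log n}{n}}.$$
Let $\widehat\Theta_n=\{\theta':\|H_{\theta'}-\widehat H_n\|_\infty\le r_n\}$ and define
$$\underline\varphi_m=\inf_{\widehat\Theta_n}\Psi_m(q',G),\qquad \overline\varphi_m=\sup_{\widehat\Theta_n}\Psi_m(q',G). \tag{2}$$
If $\widehat\Theta_n$ is empty, report $[0,\tau]$.

By Massart (1990), $\mathbb P(\|\widehat H_n-H_\theta\|_\infty>r)\le2e^{-2nr^2}$. Hence, with probability at least $1-2n^{-2}$,
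$$\theta\in\widehat\Theta_n\subset\Theta_n:=\{\theta':\|H_{\theta'}-H_\theta\|_\infty\le2r_n\}. \tag{3}$$
On this event the intervals (2) cover $\varphi_m$ for all $m\le\infty$ at once.

Optimizing over a Kolmogorov neighbourhood is an established device; see Donoho (1988). For Gaussian mixtures, see the $F$-localization of Ignatiadis and Wager (2022) and the variance bound of Kim and Sen (2026). Our contribution is the exact behaviour of (2) and its optimality.

Given orders $m=m_n$, we call intervals $[A_n,B_n]$ *honest at level $1-\alpha$* if
$$\liminf_{n\to\infty}\ \inf\ \mathbb P(A_n\le\varphi_m\le B_n)\ge1-\alpha.$$
The infimum runs over the laws in the model that have the true values of $q$ and $\sigma$. Competitors may therefore know both. The intervals (2) are honest at every level.

**Remark 1.** [Connection with Tikhonov regularization] For $h=q'(1-G)$ we have $\Psi_2=2\int h-\|h\|^2$. The data determine $\int h$ to within $n^{-1/2+o(1)}$. Up to this error, $\overline\varphi_2$ is found by minimizing $\|h\|^2$ over the survival functions that fit the data. This is the penalty used by Daouia *et al.* (2020). For general $m$, the frontier functional supplies its own penalty.

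## 3. Properties of the bounds below the critical order

The next conditions concern the true law only. They play no role in coverage.

**(H.1)** The support of $F$ is $[a,\varphi]$, with $0\le a<\varphi<\tau$. Its density $f$ is continuous on $[a,\varphi]$ and positive on $(a,\varphi)$. For some $\gamma\ge0$, $f(y)\asymp(y-a)^\gamma$ as $y\downarrow a$.

**(H.2)** For some $c_0>0$ and $\rho\ge1$, $f(y)\sim c_0(\varphi-y)^{\rho-1}$ as $y\uparrow\varphi$.

**(H.3)** Either $\sigma$ is known, or $a=0$.

Condition (H.2) is a density version of the usual extreme-value condition in frontier analysis. The procedure does not use $a$, $\gamma$, $c_0$ or $\rho$.

### 3.1. Exact asymptotic length

Define
$$\Lambda_m=\frac{\pi^2}{6}\,m(m-1)\,q^2\int_a^\varphi[1-q+qF(y)]^{m-2}f(y)^2\,(y-a)(\varphi-y)\,dy. \tag{4}$$

**Theorem 1.** *Assume (H.1)–(H.3), and let $2\le m=m_n=o(\kappa^{2\rho})$.*

*(i) In probability,*
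$$\frac{\kappa^2(\varphi_m-\underline\varphi_m)}{\Lambda_m}\to1\qquad\text{and}\qquad\kappa^2(\overline\varphi_m-\varphi_m)\to0.$$

*(ii) For all intervals $[A_n,B_n]$ that are honest at level $1-\alpha$, and every $\eta>0$,*
$$\liminf_n\ \mathbb P\big(\varphi_m-A_n\ge(1-\eta)\Lambda_m\kappa^{-2}\big)\ge1-\alpha.$$

*Moreover, $\Lambda_m\to\pi^2\rho(\varphi-a)/6$ as $m\to\infty$.*

Two lemmas reduce the statistical question to a moment problem. For a candidate $\theta'$, put
$$s_1^2=(\sigma^2-\sigma'^2)_+,\qquad s_2^2=(\sigma'^2-\sigma^2)_+,\qquad F^\circ=F*\mathcal N_{s_1},\qquad G^\circ=G*\mathcal N_{s_2}.$$

**Lemma 1.** *Let $0<\eta<1$.*

*(i) There is a constant $C$ such that, for large $n$, every $\theta'\in\Theta_n$ satisfies $|q'-q|\le2r_n$, $\sigma'\le C$ and*
$$\Big|\int y^j\,d(G^\circ-F^\circ)\Big|\le r_n^{1-\eta}(Cj)^{j/2}\qquad\text{for all }j\ge1.$$

*(ii) Let $G_n$ be laws on $[0,\tau]$ with the same moments as $F$ up to order $(1+\eta)\kappa$. Under the true law, every interval that is honest at level $1-\alpha$ contains $\Psi_m(q,G_n)$ with probability at least $1-\alpha-o(1)$.*

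**Lemma 2.** *Under (H.1) with $a=0$, we have $\sup_{\Theta_n}|\sigma'^2-\sigma^2|=O(\kappa^{-4})$.*

**Remark 2.** [Origin of the constant] The data cannot separate $F$ from its Gauss quadrature with slightly more than $\kappa/2$ nodes. Near $y$, the nodes are about $h=2\pi\sqrt{(y-a)(\varphi-y)}/\kappa$ apart. The two distribution functions differ by a sawtooth of height of order $1/\kappa$. Its first-order effect on (1) cancels. Its mean square is $f^2h^2/12$, as in Sheppard's correction, and this gives (4). The main part of the proof shows that no other law compatible with the data produces an asymptotically larger drop.

**Remark 3.** [Scope of the optimality] As in Daouia *et al.* (2020), (C.1) is imposed at the chosen $x$ only. Suppose instead that $\varepsilon$ is assumed independent of the whole pair $(X,Y)$. The results on (2) are unchanged. Our lower bounds then apply to procedures that use only $\mathbb 1(X_j\le x)$ and $Z_j\mathbb 1(X_j\le x)$, as theirs does.

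### 3.2. A nearly parametric upper bound

By Theorem 1, almost all of the interval lies below $\varphi_m$. The asymmetry can be much stronger.

**Theorem 2.** *Let $\sigma$ be known and $m<\infty$ be fixed. Suppose that $F$ agrees on $[0,\varphi]$ with an entire function $\widetilde F$ of order at most 2, and that $\widetilde F\ge1$ on $[\varphi,\tau]$. Then, for every $\eta>0$,*
$$\mathbb P\big(0\le\overline\varphi_m-\varphi_m\le n^{-1/2+\eta}\big)\to1.$$

The hypothesis holds when the shortfall $\varphi-Y$, given $X\le x$, is uniform, exponential, half-normal or truncated normal, restricted to $[0,\varphi]$. In these cases $\overline\varphi_m$ is a nearly root-$n$ estimator, although it does not use the parametric form. Honest lower bounds still converge logarithmically, by Theorem 1(ii).

## 4. Large orders and the full frontier

Let $j_{\rho-1}$ be the first positive zero of the Bessel function of the first kind of order $\rho-1$. Put
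$$d_n=\min\Big\{\tau-\varphi,\ (\varphi-a)\sinh^2\Big(\frac{\log(m/\kappa^{2\rho})}{2\kappa}\Big)\Big\},$$
with $d_n=\tau-\varphi$ when $m=\infty$.

**Theorem 3.** *Assume (H.1)–(H.3). Let $m=m_n\le\infty$, let $[A_n,B_n]$ be honest at level $1-\alpha$, and let $\eta>0$.*

*(i) If $m\asymp\kappa^{2\rho}$, then $\overline\varphi_m-\underline\varphi_m=O_p(\kappa^{-2})$. For some $c>0$,*
$$\liminf_n\mathbb P(B_n-A_n\ge c\kappa^{-2})\ge1-2\alpha.$$

*(ii) If $m/\kappa^{2\rho}\to\infty$, then $(\overline\varphi_m-\varphi_m)/d_n\to1$ in probability, and $\varphi_m-\underline\varphi_m=O_p(\kappa^{-2})=o_p(d_n)$. Moreover,*
$$\liminf_n\mathbb P\big(B_n-\varphi_m\ge(1-\eta)d_n\big)\ge1-\alpha.$$

*(iii) If $m/\kappa^{2\rho}\to\infty$ and $\sigma$ is known, then $\kappa^2(\varphi_m-\underline\varphi_m)\to(\varphi-a)j_{\rho-1}^2$ in probability. Moreover,*
$$\liminf_n\mathbb P\big(\varphi_m-A_n\ge(1-\eta)(\varphi-a)j_{\rho-1}^2\kappa^{-2}\big)\ge1-\alpha.$$

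Passing to subsequences, Theorems 1 and 3 show that under (H.1)–(H.3) the optimal length has order
$$\min\Big\{1,\ \frac{1+\log_+^2(m/\kappa^{2\rho})}{\kappa^2}\Big\}$$
for every sequence $2\le m_n\le\infty$. For $\alpha<1/2$, honest intervals can shrink to a point if and only if $\log m=o(\kappa)$. When $m$ is a power of $n$, an honest upper bound is asymptotically no better than $\tau$.

**Remark 4.** [Choice of the trimming order] Under (H.2), $\varphi-\varphi_m\asymp m^{-1/\rho}$. This gap meets the precision $\kappa^{-2}$ exactly at $m\asymp\kappa^{2\rho}$. Up to that order, moving the benchmark towards the frontier costs nothing in rate. For $m=\infty$, the bound $\underline\varphi_\infty$ is within $O_p(\kappa^{-2})$ of the full frontier and needs no estimate of $\rho$.

## 5. Illustrations

Let $q=1$ and let $F$ be uniform on $[0,\varphi]$. Then $\rho=1$, the critical order is $\kappa^2$, and
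$$\Lambda_m=\frac{\pi^2\varphi}{6}\cdot\frac{m-1}{m+1}.$$
The mechanism of Remark 2 is visible with very few nodes. For $\varphi=1$, the Gauss quadratures with $N=2$ and $N=3$ nodes lower $\varphi_2=2/3$ by $0.0223$ and $0.0113$. The values of $\Lambda_2/(2N+1)^2$ are $0.0219$ and $0.0112$.

Next let $(X,Y)$ be uniform on the triangle $0\le Y\le X\le1$. Then $\varphi=x$, $a=0$ and $\rho=2$, so the critical order is $\kappa^4$. Whether or not $\sigma$ is known, the constant in Theorem 1 approaches $\pi^2x/3\approx3.29\,x$ for large $m$. With known $\sigma$, the constant for the lower bound on the full frontier is $j_1^2x\approx14.68\,x$.

## 6. Conclusions

Under Gaussian noise and (H.1)–(H.3), honest inference on expected maximum frontiers has precision $(\log\log n/\log n)^2$ up to a critical trimming order. One interval attains the optimal constant on both sides of that order, and it does not need the variance when the latent support starts at zero.

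In the critical window we have found the order of the length but not its constant. The Bessel constant is proved for known variance only. Coverage holds for every $n$, but $\kappa_n$ grows so slowly that the length formulas should not be read as finite-sample approximations. Finally, computing $\underline\varphi_m$ means minimizing a concave functional, and we have not studied algorithms for it.

## Appendix

Section A.1 proves two estimates for signed measures with vanishing moments. Section A.2 proves the results of the text. Constants in $\lesssim$ may depend on the true law, on $\tau$, and on fixed auxiliary quantities such as $\eta$. They do not depend on $n$, $k$, $m$, the candidate, or the points $t,y$. The degree $k$ is always larger than a suitable constant.

### A.1. Signed measures with vanishing moments

Fix $\rho\ge1$. For real $y$, let $\bar y$ be the nearest point of $[-1,1]$, and put
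$$\Delta(y)=\frac{\sqrt{1-\bar y^2}}{k}+\frac1{k^2},\qquad w(y)=(1-\bar y+k^{-2})^{\rho-1},\qquad\zeta(y)=\operatorname{arccosh}(|y|\vee1).$$
For $t\in[-1,1]$, write $\langle y\rangle_t=1+|y-t|/\Delta(t)$. Since $\Delta(t)\le k^2\Delta(t)^2$ and $\Delta(t)\lesssim1-t+k^{-2}$,
$$\Delta(y)\lesssim\Delta(t)\langle y\rangle_t^{1/2},\qquad w(y)\lesssim w(t)\langle y\rangle_t^{\rho-1}. \tag{A.1}$$
If $y=\cos\vartheta$ and $t=\cos\vartheta_0$ with angles in $[0,\pi]$, then
$$1+k|\vartheta-\vartheta_0|\lesssim\langle y\rangle_t\le(1+k|\vartheta-\vartheta_0|)^2.$$

We use two classical facts. A polynomial of degree $N$ bounded by 1 on $[-1,1]$ is bounded by $e^{N\zeta}$ on $\mathbb R$. The Chebyshev polynomial $T_N$ satisfies $|T_N|\ge e^{N\zeta}/2$ outside $(-1,1)$.

Let $\psi$ be a real Schwartz function whose Fourier transform is supported in $[-\beta,\beta]$. By Poisson summation,
$$P_\psi(\cos\vartheta)=\sum_{j\in\mathbb Z}\big[\psi(k(\vartheta-\vartheta_0+2\pi j))+\psi(k(-\vartheta-\vartheta_0+2\pi j))\big]$$
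defines a polynomial of degree at most $\beta k$. For every fixed integer $L$, the polynomial $P_\psi(y)[1+(y-t)^2/\Delta(t)^2]^L$ is uniformly bounded on $[-1,1]$. Hence
$$|P_\psi(y)|\lesssim\langle y\rangle_t^{-2L}e^{(\beta k+2L)\zeta(y)},\qquad y\in\mathbb R. \tag{A.2}$$
We always take $L\ge\rho+2$.

Call a signed measure $\mu$ *admissible* if it has absolute moments of all orders, annihilates all polynomials of degree at most $k$, and satisfies
$$\Gamma:=\mu+g\,dy\ge0\quad\text{for some }g\text{ with}\quad0\le g(y)\lesssim w(y)e^{-k^2(|y|-1)_+}. \tag{A.3}$$
Put $u_1(y)=\mu((-\infty,y])$ and $u_{j+1}(y)=\int_{-\infty}^yu_j$. For $j\le3$, the function $u_j$ decays rapidly at both infinities and is orthogonal to polynomials of degree at most $k-j$.

**Lemma A.1.** *For admissible $\mu$ and $0<\eta<1/2$,*
$$|u_j(y)|\lesssim\Delta(y)^jw(y)e^{-(1-\eta)k\zeta(y)},\qquad y\in\mathbb R,\quad j=1,2,3.$$

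**Proof.** Choose an even Schwartz function $\chi\ge0$ with $\chi(0)=1$, whose Fourier transform is nonnegative and supported in $[-\eta/6,\eta/6]$. Write $K_t=P_\chi$. Then $K_t\ge0$ on $[-1,1]$, and $K_t\ge1/2$ on $I_t=\{\cos\vartheta:|\vartheta-\vartheta_0|\le1/k\}$. In particular $\int_{-1}^1K_t\gtrsim\Delta(t)$.

Let $N=\lfloor(1/2-\eta/6)k\rfloor$, and let $P$ be $K_t^2$ or $(K_tT_N)^2$. Both are nonnegative and have degree at most $k$. From (A.1)–(A.3) and $2k\zeta(y)\le2+k^2(|y|-1)_+$ we get $Pg\lesssim w(t)\langle y\rangle_t^{-2}$. Therefore
$$\int P\,d\Gamma=\int Pg\,dy\lesssim\Delta(t)w(t). \tag{A.4}$$

*(i) Outside $(-1,1)$.* The polynomial $K_1$ has nonnegative Chebyshev coefficients, so $K_1\ge1$ on $[1,\infty)$. Thus (A.4) with $P=(K_1T_N)^2$, together with (A.3), gives
$$|\mu|([y,\infty))\lesssim\Delta(1)w(1)e^{-(1-\eta/2)k\zeta(y)},\qquad y\ge1.$$
For fixed $c>0$ we have $\int_1^\infty e^{-ck\zeta}dy\lesssim k^{-2}=\Delta(1)$. Integrating twice from $+\infty$ proves the lemma for $y\ge1$. The case $y\le-1$ uses $K_{-1}(y)=K_1(-y)$.

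*(ii) Inside.* With $P=K_t^2$, (A.4) gives $|\mu|(I_t)\lesssim\Delta(t)w(t)$. The segment from $t$ to $y\in[-1,1]$ is covered by $O(\langle y\rangle_t)$ such sets. By (A.1), we obtain the case $j=1$ of
$$|u_j(t)-u_j(y)|\lesssim\Delta(t)^jw(t)\langle y\rangle_t^{\rho+1}. \tag{A.5}$$
Since $\int u_jK_t=0$,
$$u_j(t)\int_{-1}^1K_t=\int_{-1}^1[u_j(t)-u_j(y)]K_t(y)\,dy-\int_{|y|>1}u_jK_t\,dy.$$
By (A.1), (A.2), (A.5) and part (i), both integrands are $\lesssim\Delta(t)^jw(t)\langle y\rangle_t^{-2}$. Hence $|u_j(t)|\lesssim\Delta(t)^jw(t)$. For $j\le2$, integrating this bound and using (A.1) gives (A.5) for $j+1$. Induction completes the proof. ∎

**Lemma A.2.** *Consider admissible measures with $k\to\infty$, and points $t=t_k$ with $k\sqrt{1-t^2}\to\infty$. Put $h=\sqrt{1-t^2}/k$. If $g(t+hz)/w(t)$ tends to a constant $g_0$, locally uniformly in $z$, then*
$$\liminf_k\frac{u_2(t)}{h^2w(t)}\ge-\frac{\pi^2}{3}g_0.$$

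**Proof.** Locally uniformly in $z$, we have $\Delta(t+hz)/h\to1$ and $w(t+hz)/w(t)\to1$. By Lemma A.1, every subsequence of $u_2(t+hz)/(h^2w(t))$ has a further subsequence that converges locally uniformly. The limit $v$ is bounded and Lipschitz, and it has a bounded primitive. Also $v''\ge-g_0$ as a measure.

Take $\psi$ as above with $\beta<1$. Then $\int u_2P_\psi=0$ and $P_\psi(t+hz)\to\psi(-z)$. Lemma A.1 with $\eta<1-\beta$, together with (A.2), allows dominated convergence. This gives $\int v(z)\psi(-z)\,dz=0$. By convolution, $v$ annihilates every integrable function whose spectrum is a compact subset of $(-1,1)$.

It remains to show that $v(0)\ge-\pi^2g_0/3$. This is a case of Hörmander's (1954) one-sided form of Bohr's inequality. We include a proof based on the standard band-limited majorant of the Poisson kernel. For $r>0$ and $0<\beta<1$, put
$$b_r(z)=\frac{r^2}{z^2+r^2},\qquad M_r(z)=b_r(z)\Big[1+\frac{\sin^2(\beta z/2)}{\sinh^2(\beta r/2)}\Big].$$
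The poles at $\pm ir$ cancel, so $M_r$ is entire of type $\beta$. It is integrable, and so are its derivatives. Thus $\int M_r\,dv'=\int M_r''v=0$, and
$$\int b_r\,dv'=-\int(M_r-b_r)\,dv'\le g_0\int(M_r-b_r)\,dz=\frac{2\pi g_0r}{e^{\beta r}-1}.$$

Let $V(r)=(\pi r)^{-1}\int b_rv$ be the Poisson integral of $v$ at height $r$ above $0$. Harmonicity gives
$$V''(r)=-\frac1{\pi r}\int b_r\,dv'\ge-\frac{2g_0}{e^{\beta r}-1}.$$
Also $V(r)\to0$ as $r\to\infty$, because $v$ has a bounded primitive. The function
$$V(r)+2g_0\int_r^\infty\frac{s-r}{e^{\beta s}-1}\,ds$$
is therefore convex and tends to zero, so it is nonnegative. Letting $r\downarrow0$ gives $v(0)\ge-\pi^2g_0/(3\beta^2)$. Now let $\beta\uparrow1$. ∎

### A.2. Proofs

Write $S=1-F$, $J(u)=1-(1-q+qu)^m$ and $\Psi(G)=\Psi_m(q,G)$. For $m=\infty$, set $J(u)=\mathbb 1(u<1)$. For finite $m$ we have $|\partial J/\partial q|\le1/q$, and $\Psi_\infty$ does not depend on $q$. On $\Theta_n$, replacing $q'$ by $q$ thus changes $\Psi_m$ by $O(r_n)$, uniformly in $m$. We make this replacement throughout.

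**Proof of Proposition 1.** Every $K^*\psi$ is entire and is bounded by $C\|\psi\|$ on the strip $|\operatorname{Im}y|\le1$. Suppose that $qS=(K^*K)^{\beta/2}h$. Decompose $qS=\sum_{j\ge0}S_j$, where $S_j$ is the spectral component with singular values in $(e^{-j-1}\|K\|,e^{-j}\|K\|]$. Then $\|S_j\|\lesssim e^{-\beta j}$, and $S_j=K^*\psi_j$ with $\|\psi_j\|\lesssim e^j$.

The entire function $\int_0^yS_j$ is thus $O(e^{-\beta j})$ on $[0,\varphi+1]$ and $O(e^j)$ on a fixed complex neighbourhood of this segment. By the two-constants theorem, it is $O(e^{-\beta j/2})$ on a smaller neighbourhood that does not depend on $j$. Summing over $j$ shows that $\int_0^yS$ is analytic along the segment. It is constant on $[\varphi,\varphi+1]$, so $S=0$ almost everywhere. This contradicts $\varphi>0$. ∎

**Proof of Lemma 1.** (i) Letting $z\to\infty$ in (3) gives $|q'-q|\le2r_n$. The difference $E=G*\mathcal N_{\sigma'}-F*\mathcal N_\sigma$ of distribution functions therefore satisfies $|E|\le4r_n/q$. The density of $G*\mathcal N_{\sigma'}$ is at most $1/\sigma'$, so this forces $\sigma'\le C$. Then $|E(z)|\lesssim e^{-cz^2}$ as well, and hence $|E(z)|\lesssim r_n^{1-\eta}e^{-c\eta z^2}$.

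Put $\sigma_0=\sigma\wedge\sigma'$ and $h_j(z)=\mathbb E(z+i\sigma_0\xi)^j$. Since $\mathbb Eh_j(y+\sigma_0\xi)=y^j$, the moment difference equals $-\int h_j'E\,dz$. The claim follows from $|h_j'(z)|\le j\,\mathbb E(|z|+\sigma_0|\xi|)^{j-1}$ and the usual bounds on Gaussian moments.

(ii) Choose units with $\sigma=1$, and put the origin at the mean of $F$. By Jensen's inequality, $F*\mathcal N_1$ has density at least $e^{-\tau^2/2}\Phi'$. The Hermite expansion used by Cai and Low (2011) and Wu and Yang (2020) gives
$$\chi^2(G_n*\mathcal N_1,F*\mathcal N_1)\le e^{\tau^2/2}\sum_{j>(1+\eta)\kappa}\frac{4\tau^{2j}}{j!}=n^{-1-\eta+o(1)}.$$

Define an alternative law as follows. Keep $q$ and the law on $\{X\not\le x\}$. On $\{X\le x\}$, draw $Y\sim G_n$ and an independent Gaussian $\varepsilon$. Then draw $X$ from its true conditional law given $Z$ and $X\le x$. This alternative belongs to the model, and its order-$m$ frontier is $\Psi(G_n)$. For one observation $(X,Z)$, its $\chi^2$ divergence from the truth is $o(1/n)$. The two sample laws therefore merge in total variation, and honesty at the alternative gives the claim. For the reduced data of Remark 3, one can instead draw $X$ independently of $(Y,\varepsilon)$ on $\{X\le x\}$. ∎

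**Exact matching of moments.** Assume (H.1), fix a small $\eta>0$, and let $k=\lfloor(1-\eta)\kappa\rfloor$. Then $(Ck)^{k/2}=n^{(1-\eta)/2+o(1)}$. By Lemma 1(i), applied with $\eta/4$, the first $k$ moments of $G^\circ-F^\circ$ are at most $n^{-\eta/4}$ in absolute value.

Since $f$ is bounded below on an interval, a polynomial $P$ of degree at most $k$ has coefficients bounded by $C^k\|P\|_{L^2(F)}$. Represent the functional $P\mapsto\int P\,d(G^\circ-F^\circ)$ in $L^2(F)$ by a polynomial $P_0$ of degree at most $k$. As $k=o(\log n)$, we obtain $|P_0|\le C^kn^{-\eta/4}\le e^{-k}$ on $[a,\varphi]$, and
$$\mu=G^\circ-F^\circ-P_0\,dF\quad\text{annihilates all polynomials of degree at most }k. \tag{A.6}$$

**Proof of Lemma 2.** Use (A.6), and put $s=s_1\vee s_2$, which is bounded. We must show that $s\lesssim k^{-2}$, so we may suppose that $sk^2$ is large. We apply Section A.1 after an affine map that sends $0$ to the endpoint $1$, with $\gamma+1$ in place of $\rho$.

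*Case $s=s_2$.* Here $F^\circ=F$ and $\mu\ge-2f\,dy$. Lemma A.1 on $[0,\varphi]$ gives
$$|G^\circ(y)-F(y)|\lesssim k^{-1}(y+k^{-2})^{\gamma+1/2}.$$
Hence $G^\circ(0)\lesssim k^{-2(\gamma+1)}$ and $G^\circ(s)\gtrsim s^{\gamma+1}$. Also $G(y)\le2G^\circ(y)\lesssim y^{\gamma+1}$ for $y\ge s$. For a large constant $A$, the range $y>As$ therefore contributes at most half of $G^\circ(s)=\int\Phi(1-y/s)\,dG(y)$. Thus $G(As)\gtrsim s^{\gamma+1}$, and
$$k^{-2(\gamma+1)}\gtrsim G^\circ(0)\ge\Phi(-A)\,G(As)\gtrsim s^{\gamma+1}.$$

*Case $s=s_1$.* Here $G^\circ=G$. The density of $F^\circ$ is $\lesssim(y+s)^\gamma$ on $[0,\tau]$ and has Gaussian decay at scale $s$ outside. So $\mu$ is admissible relative to $[0,\tau]$ at the smaller degree $\lfloor s^{-1/2}\rfloor$. Lemma A.1 gives $G(y)\lesssim(y+s)^{\gamma+1}$. If that degree is too small for the lemma, then $s\gtrsim1$ and this bound is trivial.

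Now take the polynomial $P=(K_1T_N)^2$ from the proof of Lemma A.1, built at degree $k$ for the endpoint $0$ of $[0,\tau]$. On $[0,\tau]$ it satisfies $P(y)\lesssim(1+k^2y)^{-2L}\le(1+y/s)^{-2L}$. Therefore $\int P\,dG\lesssim s^{\gamma+1}$.

On $(-\infty,-s]$ we have $P\gtrsim e^{ck\sqrt s}$, and $F^\circ(-s)\ge\Phi(-2)F(s)\gtrsim s^{\gamma+1}$. So $\int P\,dF^\circ\gtrsim e^{ck\sqrt s}s^{\gamma+1}$. By (A.6) the two integrals differ by $O(e^{-k})$. Hence $k\sqrt s\lesssim1$. ∎

**Bounds common to Theorems 1 and 3.** Map $[a,\varphi]$ affinely onto $[-1,1]$, and keep the same symbols for the transformed objects. Lengths, including $\Lambda_m$, are multiplied by $2/(\varphi-a)$. If $y_0$ is the image of $0$, then
$$\Psi(G)=1-\int_{y_0}^1[1-J(G)]\,dy+\int_1^\tau J(G)\,dy. \tag{A.7}$$
On $[-1,1]$ we have $S(y)\asymp(1-y)^\rho$ and $f\lesssim w$.

Call a law $G$ on $[y_0,\tau]$ *$k$-close* if (A.6) holds for some $s_1,s_2\lesssim k^{-2}$ and some $|P_0|\le e^{-k}$. By (H.3) and Lemma 2, every $G$ from $\Theta_n$ is $k$-close with $k=\lfloor(1-\eta)\kappa\rfloor$. For any $k$, a law with the same first $k$ moments as $F$ is also $k$-close. For $k$-close $G$, the measure $\mu$ is admissible with $g=f^\circ+e^{-k}f$, where $f^\circ$ is the density of $F^\circ$.

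Put $D_1=G-F$, $D_2(y)=\int_{-\infty}^yD_1$ and $e_j=D_j-u_j$. For any law $H$ and $s>0$,
$$|H-H*\mathcal N_s|(t)\le\int\Phi\Big(-\frac{|t-y|}{s}\Big)dH(y),\qquad\Big|\int_{-\infty}^t(H-H*\mathcal N_s)\Big|=\int\mathbb E(s\xi-|t-y|)_+\,dH(y).$$
Up to terms $O(e^{-k})$, it follows that $|e_1|\lesssim W$ and $|e_2|\lesssim k^{-2}W$ on $[-1,1]$, where
$$W(t)=\int e^{-k^2|t-y|}\,d(F+G)(y).$$
By Lemma A.1, an interval of length $3k^{-2}$ at $y$ has $G^\circ$-mass $\lesssim\Delta(y)w(y)$. Since $s_2\lesssim k^{-2}$, its middle third has $G$-mass of at most that order. So (A.1) gives
$$|e_1|\lesssim\Delta w,\qquad|e_2|\lesssim k^{-2}\Delta w\qquad\text{on }[-1,1]. \tag{A.8}$$
Outside $[-1,1]$, use $G\le2G^\circ$ and $1-G\le2(1-G^\circ)$. Altogether,
$$|G-F|\lesssim\Delta w\,e^{-(1-\eta)k\zeta}\ \text{ on }\mathbb R,\qquad\text{and so}\qquad1-G(y)\ge\tfrac12S(y)\ \text{ for }y\le1-Ck^{-2}. \tag{A.9}$$
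Finally, $(F+G)([1-t,\infty))\lesssim t^\rho$ for $t\ge k^{-2}$. Integrating $W$ gives
$$\int_{1-t}^1|e_1|\,dy\lesssim k^{-2}t^\rho,\qquad k^{-2}\le t\le2. \tag{A.10}$$

**Proof of Theorem 1.** Consider any sequence of $k$-close laws with $2\le m=o(k^{2\rho})$. Passing to subsequences, we may assume that $m$ is constant or tends to infinity.

*(i) Rescaling.* Put $\ell=m^{-1/\rho}$, $R=k\sqrt\ell\to\infty$ and $y=1-\ell z$. Let $B=-J''(F)$. Let $\mathcal I=(0,2/\ell)$ if $m$ is constant, and $\mathcal I=(0,\infty)$ otherwise. Locally uniformly on $\mathcal I$,
$$m\ell f\to f_*,\qquad m\ell g\to f_*,\qquad B/m^2\to B_*,\qquad(1-y^2)/\ell\to H_*,$$
with positive continuous limits. When $m\to\infty$, these are $f_*=c_0z^{\rho-1}$, $B_*=q^2e^{-qc_0z^\rho/\rho}$ and $H_*=2z$. By dominated convergence,
$$\Lambda_m\to\Lambda_*:=\frac{\pi^2}6\int_{\mathcal I}B_*f_*^2H_*\,dz.$$
For $m\to\infty$ this equals $\pi^2\rho/3$, which is the stated limit in the original units.

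Define $v_j(z)=mR^j\ell^{1-j}u_j(1-\ell z)$. On $[-1,1]$,
$$m\Delta w\lesssim R^{-1}(1+z)^{\rho-1/2},\qquad\Delta\lesssim\ell R^{-1}(1+z)^{1/2},\qquad m\ell f\lesssim(1+z)^{\rho-1}. \tag{A.11}$$
By Lemma A.1, $v_1,v_2,v_3$ are locally uniformly bounded. Since $v_{j+1}'=-Rv_j$, we have $v_2\to0$ weakly.

*(ii) Second-order expansion.* Taylor's formula and an integration by parts give
$$\Psi(G)-\Psi(F)=\int BfD_2\,dy-\frac12\int\widetilde BD_1^2\,dy+O(me^{-k}).$$
Here $\widetilde B(y)$ is a value of $-J''$ between $F(y)$ and $G(y)$. The last term is the boundary term $J'(1)D_2(\infty)$.

By (A.9), $\widetilde B\lesssim m^2e^{-cmS}$. Also $\widetilde B/m^2\to B_*$ locally uniformly, because $mD_1\to0$ locally uniformly. The region $|y|>1$ contributes $O(m^2k^{-4\rho-2}+k^{-6})=o(k^{-2})$.

On $[-1,1]$, Lemma A.1, (A.8) and (A.11) bound both $k^2Bf|D_2|\,dy$ and $k^2\widetilde BD_1^2\,dy$ by $C(1+z)^{2\rho}e^{-cz^\rho}dz$. It therefore suffices to pass to the limit on compact subsets of $\mathcal I$.

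Rescale $e_1,e_2$ in the same way as $u_1,u_2$. By (A.8) and (A.10), on compact sets the first is bounded and has $L^1$ norm $O(1/R)$, while the second is $O(1/R)$. Both are negligible. Since $v_2\to0$ weakly, the linear term vanishes in the limit, and
$$k^2[\Psi(F)-\Psi(G)]=\frac12\int B_*v_1^2\,dz+o(1). \tag{A.12}$$

*(iii) Upper bound on the quadratic term.* Let $\omega\ge0$ be smooth with compact support in $\mathcal I$. Regard $\mu$ and $\Gamma$ as measures in $z$, so that $m\,d\mu=-R^{-1}dv_1$. Integrating by parts,
$$\int\omega v_1^2\,dz=\frac1R\int\omega'v_1v_2\,dz+\int\omega v_2\,m\ell g\,dz+\int\omega\,(-v_2)\,m\,d\Gamma.$$
The first two terms tend to zero. Since $m\mu\to0$ as a distribution, the positive measures $m\Gamma$ converge vaguely to $f_*dz$. Lemma A.2, applied along every convergent sequence of points in $\mathcal I$, gives $-v_2\le\frac{\pi^2}3f_*H_*+o(1)$ locally uniformly. Hence
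$$\limsup\int\omega v_1^2\,dz\le\frac{\pi^2}3\int\omega f_*^2H_*\,dz.$$
With (A.12), this proves that, uniformly over $k$-close laws,
$$-o(1)\le k^2[\Psi(F)-\Psi(G)]\le\Lambda_m+o(1). \tag{A.13}$$

*(iv) The bound is attained.* Fix a small $\delta>0$. If $m$ is constant, let $\nu=F$. Otherwise let
$$d\nu=(1-\delta)c_0(1-y)^{\rho-1}\big((1+y)/2\big)^b\,dy\quad\text{on }[-1,1].$$
By (H.1) and (H.2), $\nu\le F$ as measures for large fixed $b$. Let $\nu_N$ be the Gauss quadrature of $\nu$ with $N=\lceil(k+1)/2\rceil$ nodes. Then $G=F-\nu+\nu_N$ is a law on $[-1,1]$ with the same first $k$ moments as $F$.

Write the nodes as $\cos\vartheta_j$. In the first case $\log f(\cos\vartheta)$ is integrable, so the angles are asymptotically uniform on $[0,\pi]$ (Szegő, 1975, Theorem 12.7.2). In the second case $\nu$ is a Jacobi weight, so $\vartheta_j=(j\pi+O(1))/N$ uniformly in $j$ (Szegő, 1975, Theorem 8.9.1). In both cases, the nodes cut a compact interval $I\subset\mathcal I$ into
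$$M=(1+o(1))\frac R{2\pi}\int_IH_*^{-1/2}\,dz$$
pieces.

On each piece, for large $k$, we have $v_1'\ge(1-2\delta)R\min_If_*$. A function with derivative at least $c>0$ on an interval of length $l$ has squared integral at least $c^2l^3/12$. The cubed lengths of the pieces sum to at least $|I|^3/M^2$. Therefore
$$\liminf\int_Iv_1^2\,dz\ge(1-2\delta)^2\,\frac{\pi^2}3\,|I|\,\min_If_*^2\,\min_IH_*.$$
Sum over fine partitions of compact subsets of $\mathcal I$, use (A.12), and let $\delta\downarrow0$. The supremum of $k^2[\Psi(F)-\Psi(G)]$ over laws with the same first $k$ moments as $F$ is thus $\Lambda_m+o(1)$.

*(v) Conclusion.* The constants $\Lambda_m$, $m\ge2$, are bounded away from zero and infinity. Step (iv) with $k=\lceil(1+\eta)\kappa\rceil$ and Lemma 1(ii) prove statement (ii), since $\eta$ is arbitrary. Relations (3) and (A.13), with $k=\lfloor(1-\eta)\kappa\rfloor$, give the upper estimates in statement (i). The lower estimates follow from coverage and from statement (ii), because (2) is honest at every level. ∎

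**Proof of Theorem 2.** We work in the original units. On $[\varphi,\tau]$ we have $G-F\le0$ and $J'(\widetilde F)\le J'(1)$. By concavity of $J$,
$$\Psi(G)-\Psi(F)\le\int_0^\tau J'(F)(G-F)\,dy\le\int_0^\tau J'(\widetilde F)(G-F)\,dy=\sum_{j\ge1}c_j\int y^j\,d(G-F).$$
Here $\sum c_jy^j$ is the primitive of $-J'(\widetilde F)$ that vanishes at zero. It is entire of order at most 2, so $|c_j|\lesssim j^{-(1/2-\eta)j}$.

By Lemma 1(i), the $j$th moment difference is at most
$$\min\big\{\tau^j,\ r_n^{1-\eta}(Cj)^{j/2}\big\}\le\tau^{4\eta j}\big[r_n^{1-\eta}(Cj)^{j/2}\big]^{1-4\eta}.$$
The series is therefore $\lesssim r_n^{1-5\eta}\sum_jC^jj^{-\eta j}\lesssim r_n^{1-5\eta}$. Since $\eta$ is arbitrarily small, (3) completes the proof. ∎

**Proof of Theorem 3.** We return to the normalized units. Let $m\gtrsim k^{2\rho}$ and let $G$ be $k$-close. By (A.7) and (A.9),
$$\Psi(F)=1-O(m^{-1/\rho}),\qquad\Psi(G)=1-O(k^{-2})+\int_1^\tau J(G)\,dy, \tag{A.14}$$
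and
$$J(G(y))\le\min\big\{1,\ Cmk^{-2\rho}e^{-(1-\eta)k\zeta(y)}\big\},\qquad y\ge1. \tag{A.15}$$

*(a) An atom beyond the frontier.* Every polynomial $Q$ of degree at most $N\le k$ satisfies
$$Q(y)^2\lesssim k^{2\rho}e^{2N\zeta(y)}\int Q^2\,dF,\qquad0\le y\le\tau. \tag{A.16}$$
To see this, choose an integer $b$ with $f\gtrsim(1-y)^{\rho-1}(1+y)^{2b}$. Expand $(1+y)^bQ$ in the orthonormal polynomials of the weight $(1-y)^{\rho-1}$. The one of degree $j$ is $O((j+1)^{\rho-1/2})$ on $[-1,1]$ (Szegő, 1975, (4.3.3) and (7.32.2)). Apply the Cauchy–Schwarz inequality on $[-1,1]$, and the growth bound of Section A.1 outside.

Let $1<y_*\le\tau$ and $N=\lceil k/2\rceil$. Let $Q$ be the orthogonal polynomial of degree $N$ for $(y_*-y)\,dF$. The Gauss–Radau rule is a law carried by $y_*$ and the zeros of $Q$, and it matches $F$ up to degree $2N$. By (A.16), its mass at $y_*$ is
$$\lambda=Q(y_*)^{-2}\int Q^2\,dF\gtrsim k^{-2\rho}e^{-k\zeta(y_*)}. \tag{A.17}$$

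*(b) Statement (i).* The upper bound follows from (A.14) and (A.15). For the lower bound, take $k=\lceil2\kappa\rceil$ and $y_*=1+k^{-2}$. Mix the Gauss–Radau law with $F$ to obtain a law $G$ whose mass at $y_*$ is exactly $\lambda=ck^{-2\rho}$. By concavity of $J$, keeping only the integral over $(1,y_*)$,
$$\Psi\Big(\frac{F+G}2\Big)-\frac{\Psi(F)+\Psi(G)}2\ge k^{-2}\Big[\frac12\big(1-e^{-qm\lambda/2}\big)^2+o(1)\Big]\gtrsim k^{-2}.$$
So one of the laws $G$ and $(F+G)/2$ changes $\Psi$ by at least $c'k^{-2}$. By Lemma 1(ii), an honest interval contains both this value and $\Psi(F)$ with probability at least $1-2\alpha-o(1)$.

*(c) Statement (ii).* Relation (A.14) gives $\varphi_m-\underline\varphi_m=O_p(\kappa^{-2})$. Put $A=\log(m/k^{2\rho})\to\infty$. Where $k\zeta\ge A/(1-2\eta)$, the bound (A.15) is at most $Ce^{-\eta k\zeta}$. Thus
$$\Psi(G)-\Psi(F)\le\min\Big\{\tau-1,\ \cosh\frac{A}{(1-2\eta)k}-1\Big\}+O(k^{-2}).$$

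Conversely, take the Gauss–Radau law with $y_*=\min\{\tau,\cosh((1-\eta)A/k)\}$. By (A.17), $m\lambda\to\infty$, so $J(G)\to1$ uniformly on $(1,y_*)$. Then (A.14) gives
$$\Psi(G)-\Psi(F)\ge(1-o(1))(y_*-1)-O(k^{-2}).$$

Use $k=\lfloor(1-\eta)\kappa\rfloor$ in the first bound and $k=\lceil(1+\eta)\kappa\rceil$ in the second. We have $\cosh t-1=2\sinh^2(t/2)$ and $\kappa^2d_n\to\infty$. Because of the minimum with $\tau$, only bounded arguments of $\cosh$ matter. In the original units, both bounds are therefore $(1+O(\eta)+o(1))d_n$. Lemma 1(ii) and (3) finish the argument as in Theorem 1.

*(d) Statement (iii).* Let $x_N$ be the largest zero of the $N$th orthogonal polynomial $p_N$ of $F$. Levin and Lubinsky (2008) prove that
$$N\sqrt{1-x_N^2}\to j_{\rho-1}$$
for measures on $[-1,1]$ that are regular in the sense of Stahl and Totik and have, near 1, a density asymptotic to a positive multiple of $(1-y)^{\rho-1}$. A density that is positive almost everywhere ensures regularity. Hence $1-x_N\sim j_{\rho-1}^2/(2N^2)$.

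The Gauss quadrature $G$ of $F$ with $N=\lceil(k+1)/2\rceil$ nodes has $\Psi(G)\le x_N$, while $\Psi(F)=1-o(k^{-2})$. With $k=\lceil(1+\eta)\kappa\rceil$, Lemma 1(ii) gives the bound for honest intervals.

For the converse, take $k=\lfloor(1-\eta)\kappa\rfloor$ and a candidate $G$ from $\Theta_n$. As $\sigma$ is known, $s_1=s_2=0$. Put $N=\lfloor(1/2-\eta)k\rfloor$ and $t=x_N-\eta k^{-2}$. Let $Q$ be $p_N(y)/(y-x_N)$, normalized in $L^2(F)$. Orthogonality and (A.6) give
$$\int(y-t)Q^2\,dG=\eta k^{-2}+O(e^{-k}).$$
By (A.9) and (A.16), the set $\{y>1:j\le k\zeta(y)<j+1\}$ contributes $\lesssim k^{-2}(j+1)^2e^{-\eta j}$ to this integral. For a large constant $C'$, the range $y>1+C'k^{-2}$ thus contributes at most $\eta k^{-2}/2$.

The integrand is nonpositive for $y\le t$, and it is $\lesssim k^{2\rho-2}$ on $(t,1+C'k^{-2}]$. It follows that $1-G(t)\gtrsim k^{-2\rho}$. Together with (A.9), this yields
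$$\int_{y_0}^t[1-J(G)]\,dy\lesssim m^{-1/\rho}+k^{-2}e^{-cmk^{-2\rho}}=o(k^{-2}).$$
Hence $\Psi(G)\ge t-o(k^{-2})$, uniformly over $\Theta_n$. Finally, $1-t=(2j_{\rho-1}^2+O(\eta)+o(1))\kappa^{-2}$. Multiply by $(\varphi-a)/2$ and let $\eta\downarrow0$. ∎

## References

[1] Aigner, D.J., Lovell, C.A.K. and P. Schmidt (1977), Formulation and estimation of stochastic frontier production function models, *Journal of Econometrics*, 6, 21–37.

[2] Brunel, V.-E., Klusowski, J.M. and D. Yang (2021), Estimation of convex supports from noisy measurements, *Bernoulli*, 27, 772–793.

[3] Butucea, C. and F. Comte (2009), Adaptive estimation of linear functionals in the convolution model and applications, *Bernoulli*, 15, 69–98.

[4] Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Annals of Statistics*, 39, 1012–1041.

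[5] Cazals, C., Florens, J.P. and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[6] Daouia, A., Florens, J.P. and L. Simar (2020), Robust frontier estimation from noisy data: a Tikhonov regularization approach, *Econometrics and Statistics*, 14, 1–23.

[7] Daouia, A., Florens, J.P. and L. Simar (2021), Robustified expected maximum production frontiers, *Econometric Theory*, 37, 346–387.

[8] Donoho, D.L. (1988), One-sided inference about functionals of a density, *Annals of Statistics*, 16, 1390–1420.

[9] Goldenshluger, A. and A. Tsybakov (2004), Estimating the endpoint of a distribution in the presence of additive observation errors, *Statistics & Probability Letters*, 68, 39–49.

[10] Gumbel, E.J. (1954), The maxima of the mean largest value and of the range, *Annals of Mathematical Statistics*, 25, 76–84.

[11] Hall, P. and S.N. Lahiri (2008), Estimation of distributions, moments and quantiles in deconvolution problems, *Annals of Statistics*, 36, 2110–2134.

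[12] Hartley, H.O. and H.A. David (1954), Universal bounds for mean range and extreme observation, *Annals of Mathematical Statistics*, 25, 85–99.

[13] Hörmander, L. (1954), A new proof and a generalization of an inequality of Bohr, *Mathematica Scandinavica*, 2, 33–45.

[14] Ignatiadis, N. and S. Wager (2022), Confidence intervals for nonparametric empirical Bayes analysis, *Journal of the American Statistical Association*, 117, 1149–1166.

[15] Ivanov, D.V. (2021), Upper bounds for the expected maxima of independent random variables given known first four moments, *Mathematical Notes*, 110, 311–321.

[16] Kim, T. and B. Sen (2026), Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood, arXiv:2603.27843.

[17] Kneip, A., Simar, L. and I. Van Keilegom (2015), Frontier estimation in the presence of measurement error with unknown variance, *Journal of Econometrics*, 184, 379–393.

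[18] Levin, E. and D.S. Lubinsky (2008), Applications of universality limits to zeros and reproducing kernels of orthogonal polynomials, *Journal of Approximation Theory*, 150, 69–95.

[19] Massart, P. (1990), The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, 18, 1269–1283.

[20] Schwarz, M. and S. Van Bellegem (2010), Consistent density deconvolution under partially known error distribution, *Statistics & Probability Letters*, 80, 236–241.

[21] Szegő, G. (1975), *Orthogonal Polynomials*, 4th edition, American Mathematical Society, Providence.

[22] Wu, Y. and P. Yang (2020), Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics*, 48, 1981–2007.
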